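# The Price of a Small Edge: Optimal $(\alpha,\beta)$-Stability for $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary boosting, a small edge costs rounds but not accuracy. When the predictions are probability vectors, aggregation enlarges the tolerance of the weak learner by a factor $\beta$. We ask how the best $\beta$, over all aggregation rules, depends on the edge $\zeta$, and we answer this for every $f$-divergence with $f''(1)>0$.

If $f(0)=\infty$ or $f$ is not doubling, no concentration level below one gives a dimension-free factor. Otherwise the optimal factor on $d$ outcomes is, up to constants depending only on $f$,

$$\sup\Big\{\frac{m\,f^{-1}(s)}{f^{-1}(ms)}\;:\;1\le m\le\min\{d,1/\zeta\},\ s\ge m\Big\},$$

and a closed-form rule attains it. For $\chi^2$ this is of order $\min\{d,1/\zeta\}^{1/2}$. It stays bounded exactly when $f(u^2)=O(uf(u))$.

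For KL we also find the exact constant. Every ensemble has a mixture whose divergence from each target is at most twice the median divergence of the members, and $2$ is optimal. The same holds for quantum relative entropy.

## 1 Introduction

Boosting combines predictors that are accurate slightly more than half of the time into one that is almost always accurate. In classification (Freund and Schapire, 1997) and scalar regression (Kégl, 2003), the size of this edge affects the number of rounds. It does not affect the tolerance that is eventually met.

Qian and Ge (2026) extend this theory to vector-valued prediction through $(\alpha,\beta)$-stability. If an $\alpha$ fraction of an ensemble is within $\varepsilon$ of a target, the aggregate must be within $\beta\varepsilon$ of it, for all targets and all $\varepsilon$ at once. Their aggregate is the geometric median, and for it the edge $\zeta=\alpha-\frac12$ does affect accuracy. Under $\ell_2$ its factor grows like $\zeta^{-1/2}$, and under $\sqrt{\mathrm{KL}}$ it is unstable at every level. They leave other rules to future work.

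In this paper we ask what a small edge costs when the best possible rule is used. For a metric the cost is at most a factor of two, by the triangle inequality. Most divergences between distributions are not metrics, and they turn out to behave in very different ways. With $N=\min\{d,1/\zeta\}$, our results give the following optimal factors.

| Divergence | Optimal enlargement factor |
|---|---|
| Squared Hellinger, Jensen–Shannon | $\Theta(1)$ |
| KL | at most $2$, and tends to $2$ as $N\to\infty$ |
| Pearson $\chi^2$ | $\Theta(\sqrt N)$ |
| Power divergence of order $p>1$ | $\Theta(N^{1-1/p})$ |
| Reverse KL, Jeffreys, Neyman $\chi^2$ ($d\ge3$) | $\infty$ if $\alpha\le1-1/d$, and $1$ otherwise |

**Contributions.**

- **The optimal factor for $f$-divergences.**
  - We characterize the divergences that have a dimension-free factor at some level. For each of them we give matching upper and lower bounds, jointly in the edge and the dimension (Theorem 4).
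  - One explicit rule, which does not depend on $f$, has a constant factor at a bare majority whenever any rule does (Corollary 5).
  - The lower bounds hold for all boosting algorithms when the tolerance may depend on the label (Theorem 6). A rule that is told the tolerance avoids the growth in $N$ (Proposition 8). For $\chi^2$, not knowing $\varepsilon$ therefore costs a factor of order $\sqrt N$.
- **The exact constant for KL.**
  - The optimal dimension-free factor at a bare majority is $2$, for both classical and quantum relative entropy (Theorem 12).
  - The proof uses a coupling of independent interest: every random majority contains two independent, identically distributed members (Lemma 13).

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithm. Section 5 states the classification and derives the boosting guarantees. Section 6 proves the stability results.

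## 2 Related Work

**Aggregation in metric spaces.** Choosing the member with the smallest majority ball gives factor $3$ in any metric space, and allowing any center gives factor $2$ (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016; Cholaquidis et al., 2024). Our rule begins with this selection. Minsker (2015) analyzes the geometric median in Banach spaces. Cambus et al. (2026) obtain a factor below $\sqrt2$ for a related Euclidean requirement. These arguments all use metric geometry.

**Aggregation without a triangle inequality.** The closest result is the KL guarantee of Qian and Ge (2026). It assumes density ratios bounded by $c_r$ and a level $\alpha>2/3$. For $d\ge3$ it enlarges KL by more than $2+\log c_r$.

Hsu and Sabato (2016, Section 8) show that a pointwise median loses a factor $O(1/\zeta)$ under convex losses. Their argument applies coordinate-wise to $f$-divergences, but its output need not be a probability vector. Our results show that $1/\zeta$ is the wrong order for every divergence in the table. We know of no earlier lower bound that grows as the edge shrinks and holds for all rules.

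**Boostability and entropy inequalities.** Bressan et al. (2025, 2026) characterize boostable classification guarantees by comparison with predictors that ignore the input. Our passage from stability lower bounds to boosting lower bounds uses the same idea. The weights in our examples are those of the apex game, also known as the wheel quorum system (Peleg and Wool, 1995). The way we combine independence with joint convexity in Theorem 12 comes from tensorization proofs for $\Phi$-entropies (Latała and Oleszkiewicz, 2000; Chafaï, 2004). The new step is to obtain independence from a majority condition.

## 3 Preliminaries

Let $d\ge2$, let $\Delta_d$ be the probability simplex, and write $e_j$ for its vertices. Throughout, $f:(0,\infty)\to[0,\infty)$ is convex, and $f(u)/(u-1)^2$ is bounded above and away from zero near $u=1$. Every convex generator with $f(1)=0$ and $f''(1)>0$ takes this form after subtracting $f'(1)(u-1)$, which does not change the divergence.

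Let $f(0)\in(0,\infty]$ be the limit at zero. The function $L(u)=f(u)/u$ is nondecreasing on $[1,\infty)$. For a target $z$ and a prediction $y$, define

$$D_f(z,y)=\sum_{j=1}^d\phi(z_j,y_j),\qquad \phi(a,b)=b\,f(a/b),\qquad\phi(a,0)=aL(\infty),$$

with $0\cdot\infty=0$. The function $\phi(a,\cdot)$ is nonnegative, convex and lower semicontinuous. It vanishes at $a$, so it is nonincreasing on $[0,a]$.

**Definition 1 (Tame generator).** We call $f$ *doubling* if $f(2u)=O(f(u))$ as $u\to\infty$. We call it *tame* if it is doubling and $f(0)<\infty$.

Let $\psi:[0,\infty)\to[1,\infty)$ be the inverse of $f$ restricted to $[1,\infty)$. It is increasing and concave. For $N\ge1$, set

$$\kappa_f(N)=\sup_{1\le m\le N}\ \sup_{s\ge m}\ \frac{m\,\psi(s)}{\psi(ms)},$$

where $m$ and $s$ are real. Monotonicity of $\psi$ gives $1\le\kappa_f(N)\le N$ and $\kappa_f(2N)\le2\kappa_f(N)$.

For boosting, we observe i.i.d. examples $(x_i,z_i)\in\mathcal X\times\Delta_d$, $i\in[n]$. A tolerance function $\varepsilon(x,z)\in[0,\infty)$ is fixed in advance. It may be constant, or it may depend on the label, as when we ask for a fraction of the error of a baseline model. A predictor $h$ is *accurate* on $(x,z)$ if $D_f(z,h(x))\le\varepsilon(x,z)$.

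**Definition 2 (Weak learner).** A weak learner with parameter $a$ takes any distribution on the sample. It returns a predictor from a class $\mathcal H$ that is accurate on examples of total weight at least $a$.

An *ensemble* is a list of predictions $y_1,\dots,y_T$ with positive weights $\eta\in\Delta_T$. For $\alpha\in[\frac12,1)$, a set $G\subseteq[T]$ is an *$\alpha$-majority* if $\eta(G)\ge\alpha$ and $\eta(G)>\frac12$. Thus $\alpha=\frac12$ stands for a bare strict majority. We always write

$$\zeta=\alpha-\tfrac12,\qquad N=\min\{d,1/\zeta\},$$

with $N=d$ when $\zeta=0$. Finally, let $\mathrm H(p,q)=\|\sqrt p-\sqrt q\|_2$. This is a metric, and $\mathrm H^2(p,q)\le\|p-q\|_1\le2$. Roots, squares and inequalities of vectors are coordinate-wise.

## 4 Smoothed Medoid Boosting Algorithm

### 4.1 The Smoothed Hellinger Medoid

A prediction that is close to the target in Hellinger distance can still put far too little mass on some outcomes. We correct this by adding a small amount of mass where the ensemble disagrees with it. The rule has a parameter $K\ge1$.

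1. Let $\rho$ be the smallest number such that, for some member $y_*$, the set $G_*=\{t:\mathrm H^2(y_t,y_*)\le\rho\}$ is an $\alpha$-majority.
2. Let $v_t=(\sqrt{y_t}-\sqrt{y_*})^2$. Let $\nu_t=v_t/\|v_t\|_1$, or the uniform distribution if $v_t=0$. Set
$$\nu=\frac12\sum_{t=1}^T\eta_t\nu_t+\frac1{2d}\mathbf 1 .$$
3. Output $g=(1-\lambda)y_*+\lambda\nu$, where $\lambda=\min\{K\rho,\frac12\}$.

The rule takes $O(T^2(d+\log T))$ arithmetic operations. It depends on $f$ only through $K$.

### 4.2 The Algorithm

The reweighting is the usual exponential scheme with a fixed step.

> **Algorithm 1.** Input: a sample, a weak learner, an aggregation rule, a slack $\tau>0$, and a number of rounds $T$.
>
> 1. Let $w_1$ be uniform on $[n]$.
> 2. For $t=1,\dots,T$, obtain $h_t$ from the weak learner on $w_t$. Let $a_{ti}\in\{0,1\}$ indicate that $h_t$ is accurate on example $i$, and set $w_{t+1}(i)\propto w_t(i)e^{-4\tau a_{ti}}$.
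> 3. Let $F_T(x)$ be the aggregate of $h_1(x),\dots,h_T(x)$ with equal weights.

## 5 Optimal $(\alpha,\beta)$-Stability and Boosting Guarantee

We use the stability notion of Qian and Ge (2026), with an arbitrary rule in place of the geometric median.

**Definition 3 (Stability).** Under a divergence $D$, an ensemble is *$(\alpha,\varepsilon)$-concentrated at $z$* if $\{t:D(z,y_t)\le\varepsilon\}$ is an $\alpha$-majority. A rule maps each ensemble to a prediction $g$. It is *$(\alpha,\beta)$-stable* if $D(z,g)\le\beta\varepsilon$ for every $z$ and $\varepsilon\in[0,\infty)$ at which the ensemble is concentrated.

Let $\beta_f(\alpha,d)\in[1,\infty]$ be the infimum of all $\beta\ge1$ for which $D_f$ on $\Delta_d$ has an $(\alpha,\beta)$-stable rule.

**Theorem 4.** Let $\alpha\in[\frac12,1)$.

1. If $f$ is tame, there is a constant $c$ depending only on $f$ such that, for all $d\ge2$,
$$c^{-1}\kappa_f(N)\le\beta_f(\alpha,d)\le c\,\kappa_f(N).$$
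The smoothed medoid with $K=\kappa_f(N)$ attains the upper bound.
2. If $f(0)=\infty$ and $d\ge3$, then $\beta_f(\alpha,d)=\infty$ for $\alpha\le1-1/d$, and $\beta_f(\alpha,d)=1$ for $\alpha>1-1/d$.
3. If $f(0)<\infty$ and $f$ is not doubling, then $\sup_d\beta_f(\alpha,d)=\infty$.

For example, the power divergence of order $p>1$ has generator proportional to $u^p-1-p(u-1)$. Here $\psi(s)\asymp s^{1/p}$ for $s\ge1$, so $\kappa_f(N)\asymp N^{1-1/p}$.

The theorem follows from Propositions 8, 10 and 11 below. We first use it to decide when a small edge costs only a constant.

**Corollary 5.** We have $\sup_d\beta_f(\frac12,d)<\infty$ if and only if

$$f(0)<\infty\quad\text{and}\quad f(u^2)=O(uf(u))\ \text{ as }u\to\infty. \tag{1}$$

For every such $f$, the smoothed medoid with $K=1$ and $\alpha=\frac12$ has a factor that depends only on $f$.

**Proof of Corollary 5.** The growth condition in (1) says that $L(u^2)=O(L(u))$. Since $L(2u)\le L(u^2)$ for $u\ge2$, condition (1) implies that $f$ is tame. By Theorem 4, so does boundedness of $\beta_f(\frac12,d)$. We may therefore assume that $f$ is tame, and it remains to show that (1) is equivalent to boundedness of $\kappa_f$.

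The function $\ell(s)=s/\psi(s)=L(\psi(s))$ is nondecreasing, and $m\psi(s)/\psi(ms)=\ell(ms)/\ell(s)$. Hence

$$\sup_N\kappa_f(N)=\sup_{s\ge1}\frac{\ell(s^2)}{\ell(s)}.$$

A tame $f$ grows at least linearly and at most polynomially. So for some $p\ge1$ and all large $s$,

$$L(s^{1/p})\le\ell(s)\le L(s^p).$$

If a nondecreasing function grows by a bounded factor under squaring, it does so under every fixed power. Thus $\ell$ has this property if and only if $L$ does. The last claim is Proposition 8 with $K=1$ and $B=\sup_N\kappa_f(N)$. ∎

The next theorem shows that $\beta_f$ is the right quantity for boosting, whatever algorithm is used.

**Theorem 6.**

1. Suppose the weak learner has parameter $\alpha+\tau$, the rule is $(\alpha,\beta)$-stable, and $T>\log(n)/(2\tau^2)$. Then $D_f(z_i,F_T(x_i))\le\beta\varepsilon(x_i,z_i)$ for every $i\in[n]$.
2. Suppose $1\le\beta<\beta_f(\alpha,d)$. Then there exist a data distribution, a tolerance function, a finite class $\mathcal H$, an integer $k$, and a level $\alpha'\ge\alpha$ with $\alpha'>\frac12$ such that the following holds. Every sample admits a weak learner with parameter $\alpha'$, but every predictor $F$ satisfies
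$$\Pr\{D_f(Z,F(X))>\beta\varepsilon(X,Z)\}\ge1/k.$$

Since $\kappa_f(2N)\le2\kappa_f(N)$, spending half of the edge on $\tau$ changes only a constant. The two parts therefore match for tame $f$.

**Proof of Theorem 6.** Let $W_t=\sum_i\exp\big(-4\tau\sum_{r\le t}(a_{ri}-\alpha)\big)$. Hoeffding's lemma gives

$$\frac{W_t}{W_{t-1}}=\mathbb E_{i\sim w_t}e^{-4\tau(a_{ti}-\alpha)}\le e^{-4\tau^2+2\tau^2}.$$

Hence $W_T\le ne^{-2\tau^2T}<1$, and so $\sum_ta_{ti}>\alpha T$ for every $i$. Stability gives part 1.

For part 2, there is an ensemble for which no $g$ meets all the constraints $D_f(z,g)\le\beta\varepsilon$ of Definition 3. Each constraint defines a closed subset of the compact set $\Delta_d$. So finitely many of them, say $(z^{(1)},\varepsilon_1),\dots,(z^{(k)},\varepsilon_k)$, are already infeasible. We may take the targets to be distinct.

Let $Z$ be uniform on these targets and independent of $X$. Set $\varepsilon(x,z^{(j)})=\varepsilon_j$, and let $\mathcal H$ consist of the constant predictors $y_t$. Let $\alpha'$ be the smallest weight among the $k$ corresponding majorities.

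A predictor drawn from $\eta$ is accurate on each example with probability at least $\alpha'$. By averaging, a weak learner with parameter $\alpha'$ exists. On the other hand, every value $F(x)$ violates at least one of the $k$ constraints. ∎

### 5.1 Generalization

**Corollary 7.** In the setting of Theorem 6(1), suppose $\mathcal H$ is finite. With probability at least $1-\delta$ over the sample,

$$\Pr\{D_f(Z,F_T(X))>\beta\varepsilon(X,Z)\}\le\frac{T\log|\mathcal H|+\log(1/\delta)}n .$$

**Proof of Corollary 7.** For each tuple in $\mathcal H^T$, consider the set of examples on which at most $\alpha T$ of its members are accurate. If this set has probability greater than $q$, it misses the sample with probability at most $e^{-qn}$. Take a union bound over the $|\mathcal H|^T$ tuples. For the tuple produced by Algorithm 1, the set misses the sample, and by stability it contains the exceedance event. ∎

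## 6 Stability Results for Specific Divergences

We treat tame divergences first, then all other $f$-divergences, and finally the exact constant for KL.

### 6.1 Stability for Tame Divergences

Below, $c_1$ and $c_2$ are the constants of Lemma 14, which compares $\phi$ with the Hellinger distance.

**Proposition 8 (Upper bound).** Let $f$ be tame.

1. Suppose $B\ge1$, $1\le K\le N$ and $\kappa_f(N)\le BK$. Then the smoothed medoid is $(\alpha,cK)$-stable, where $c$ depends only on $f$ and $B$.
2. Suppose $\varepsilon$ is known and the rule uses $\lambda=\min\{16c_1\varepsilon,\frac12\}$ instead. Then $D_f(z,g)\le c\varepsilon$ whenever the ensemble is $(\alpha,\varepsilon)$-concentrated at $z$, where $c$ depends only on $f$.

The function $\kappa_f$ enters through the following bound on the cost of shrinking one coordinate of a prediction.

**Lemma 9.** Let $1\le m\le N$ and $Q\ge\kappa_f(N)$. If $0<b\le a$ and $Qb/m\le b'\le a$, then

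$$\phi(a,b')\le Q\big(\phi(a,b)+mb\big).$$

**Proof of Lemma 9.** By monotonicity we may take $b'=Qb/m$. Put $u=a/b$ and $s=f(u)+m$. Then $s\ge m$ and $u\le\psi(s)$, so

$$1\le\frac a{b'}=\frac{mu}Q\le\frac{m\psi(s)}Q\le\psi(ms).$$

Hence $\phi(a,b')\le b'ms=Qbs$, which is the claim. ∎

**Proof of Proposition 8.** We prove part 1 first. Fix $z$ and $\varepsilon$ such that $G=\{t:D_f(z,y_t)\le\varepsilon\}$ is an $\alpha$-majority. The set $I=G\cap G_*$ is nonempty and has weight at least $2\zeta$. If $\rho=0$, then $g=y_*=y_t$ for $t\in I$, and we are done. So assume $\rho>0$, and put $R=16c_1\varepsilon$.

**Step 1: reduce to underestimated coordinates.** By Lemma 14, $\mathrm H(z,y_t)\le\sqrt R/4$ for $t\in G$. Any two members of $G$ are therefore within $\sqrt R/2$ of each other, so $\rho\le R/4$. Passing through a member of $I$ gives $\mathrm H(z,y_*)\le3\sqrt R/4$. Since $\|v_t\|_1=\mathrm H^2(y_t,y_*)$, we obtain

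$$\|v_t\|_1\le\min\{R,2\}\ \ (t\in G),\qquad\|v_t\|_1\le\rho\ \ (t\in I). \tag{2}$$

Moreover,

$$\mathrm H^2(z,g)\le2\mathrm H^2(z,y_*)+2\|y_*-g\|_1\le2R+4\lambda\le6KR.$$

Let $M=32B$ and $J=\{j:z_j>2Mg_j\}$. Applying Lemma 14 to each coordinate gives

$$D_f(z,g)\le c_2\,(6KR+\Sigma),\qquad\Sigma=\sum_{j\in J}\phi(z_j,Mg_j). \tag{3}$$

It remains to bound $\Sigma$.

**Step 2: bound $g$ from below.** For $S\in\{G,I\}$, let $\bar y_S$ and $\bar v_S$ be the $\eta$-weighted averages of $y_t$ and $v_t$ over $S$. By convexity, $D_f(z,\bar y_S)\le\varepsilon$. Since $y_t\le2y_*+2v_t$, we also have

$$\bar y_S\le2y_*+2\bar v_S. \tag{4}$$

Because $g\ge\frac12y_*+\lambda\nu$, it follows that for $0\le\theta\le\frac12$,

$$\lambda\nu\ge\theta\,\bar v_S\quad\Longrightarrow\quad g\ge\tfrac\theta2\,\bar y_S. \tag{5}$$

Next, (2) implies

$$\nu\ge\frac{\bar v_G}{4\min\{R,2\}}\qquad\text{and}\qquad\nu\ge\frac{\bar v_I}{2N\rho}. \tag{6}$$

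The first bound uses $\eta(G)>\frac12$. For the second, the first summand of $\nu$ is at least $\zeta\bar v_I/\rho$, and the uniform summand is at least $\bar v_I/(2d\rho)$.

**Step 3: bound $\Sigma$.**

*Case I: $\lambda\ge\min\{R,\frac12\}$.* By (6), $\lambda\nu\ge\bar v_G/16$, so (5) gives $32g\ge\bar y_G$. For $j\in J$ we then have $\bar y_{G,j}\le Mg_j\le z_j$. Hence $\Sigma\le D_f(z,\bar y_G)\le\varepsilon$.

*Case II: $\lambda<\min\{R,\frac12\}$.* Now $\lambda=K\rho<R$. Using $K\le N$, we get from (5) and (6) that

$$g\ge\frac{K\rho}{8R}\,\bar y_G\qquad\text{and}\qquad g\ge\frac K{4N}\,\bar y_I .$$

Let $m=\min\{N,R/\rho\}\in[1,N]$ and $b_j=\min\{\bar y_{G,j},\bar y_{I,j},z_j\}$. Whichever term attains the minimum in $m$, we have $g_j\ge Kb_j/(8m)$. Therefore

$$Mg_j\ge\frac{BK}m\,b_j. \tag{7}$$

Also, $\sum_j\phi(z_j,b_j)\le D_f(z,\bar y_G)+D_f(z,\bar y_I)\le2\varepsilon$.

Fix $j\in J$. If $b_j\le Mg_j$, then $\phi(z_j,Mg_j)\le\phi(z_j,b_j)$. Otherwise $b_j>32g_j\ge16y_{*,j}$. In that case (4) gives $b_j\le b_j/8+2\bar v_{I,j}$, so $b_j\le3\bar v_{I,j}$. By (7), Lemma 9 applies with $Q=BK$ and yields

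$$\phi(z_j,Mg_j)\le BK\big(\phi(z_j,b_j)+3m\,\bar v_{I,j}\big).$$

This inequality thus holds for every $j\in J$. Summing, and using $m\|\bar v_I\|_1\le m\rho\le R$, we obtain $\Sigma\le BK(2\varepsilon+3R)$.

In both cases, (3) gives $D_f(z,g)\le cK\varepsilon$. This proves part 1.

For part 2, if $\varepsilon=0$ then $g=y_*=z$. Otherwise $\lambda=\min\{R,\frac12\}>0$. Step 1, the implication (5), the first bound in (6) and Case I do not use $\rho>0$. They apply with $K=B=1$ and give the claim. ∎

We now show that no rule does better.

**Proposition 10 (Lower bound).** Suppose $f(0)<\infty$, and let $A=2+f(0)$. Then

$$\beta_f(\alpha,d)\ge\frac{f(0)}{8A^2}\,\kappa_f(N).$$

The construction uses the following *apex weights*. For an integer $m$ with $2\le m\le N/4$, index the members by $0,\dots,m$ and set

$$\eta_0=\frac{m-1}{2m-1},\qquad\eta_1=\dots=\eta_m=\frac1{2m-1}. \tag{8}$$

The set $\{1,\dots,m\}$ and the pairs $\{0,i\}$ all have weight $\frac12+\frac1{4m-2}$, so they are $\alpha$-majorities. Since $m+1\le d$, we can also label $m+1$ of the outcomes by $0,\dots,m$.

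**Proof of Proposition 10.** Take an $(\alpha,\beta)$-stable rule with $\beta\ge1$. Fix an integer $m$ as above and a real $s\ge m$, and put $u=\psi(s)$. For small $\theta>0$ and $i\in[m]$, define

$$y_0=e_0+\theta\sum_{j=1}^m(e_j-e_0),\qquad y_i=e_0+\theta(e_i-e_0),\qquad z^{(i)}=e_0+u\theta(e_i-e_0).$$

As $\theta\to0$, coordinate $0$ contributes $O(\theta^2)$ to each of the following divergences:

$$\begin{aligned}
D_f(e_0,y_i)&=f(0)\theta+O(\theta^2),\\
D_f(z^{(i)},y_i)&=s\theta+O(\theta^2),\\
D_f(z^{(i)},y_0)&=\big(s+(m-1)f(0)\big)\theta+O(\theta^2).
\end{aligned}$$

So for small $\theta$, the ensemble with weights (8) is $(\alpha,A\theta)$-concentrated at $e_0$. It is also $(\alpha,As\theta)$-concentrated at every $z^{(i)}$.

Let $g$ be the aggregate and put $Q=\beta A/f(0)$. Stability at $e_0$ gives $f(0)\sum_{i=1}^mg_i\le\beta A\theta$. Hence $g_i\le Q\theta/m$ for some $i\in[m]$. We claim that

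$$\frac{m\psi(s)}{\psi(ms)}\le AQ. \tag{9}$$

This is immediate if $Q\ge m$. Otherwise $Q\theta/m\le u\theta$, and stability at $z^{(i)}$ gives

$$\frac{Q\theta}m\,f\Big(\frac{mu}Q\Big)\le\phi(u\theta,g_i)\le\beta As\theta\le AQs\theta .$$

Thus $mu/Q\le\psi(Ams)\le A\psi(ms)$, where the last step uses concavity. This proves (9).

Finally, let $m'\in[1,N]$ be real and let $s\ge m'$. If $m'<8$, then $m'\psi(s)/\psi(m's)\le8\le8AQ$. Otherwise apply (9) with $m=\lfloor m'/4\rfloor\ge m'/8$, which gives $m'\psi(s)/\psi(m's)\le8AQ$ again. Hence $\kappa_f(N)\le8A^2\beta/f(0)$. ∎

In this example, the target $e_0$ has a small tolerance and limits the total mass on the $m$ rare outcomes. Each other target has a larger tolerance and needs mass on one of those outcomes. The function $\kappa_f$ measures the cost of satisfying both demands.

### 6.2 Instability of the Remaining Divergences

**Proposition 11 (Impossibility).** Parts 2 and 3 of Theorem 4 hold. They remain true if the rule is told $\varepsilon$.

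**Proof of Proposition 11.** Each construction below uses one tolerance for all its targets, which gives the last claim.

**Case I: $f(0)=\infty$.** Suppose $\alpha\le1-1/d$, and let $0<\omega<\xi<1/d$. Take $d$ equally weighted members, where $y_t$ has mass $\xi$ on every outcome other than $t$. Let $z^{(i)}$ have mass $\omega$ on outcome $i$ and equal masses elsewhere.

For all $t\ne i$, the divergence $D_f(z^{(i)},y_t)$ takes the same value

$$\varepsilon=\xi f(\omega/\xi)+O(1)\qquad(\omega\to0,\text{ with }\xi,d\text{ fixed}).$$

So the ensemble is $(\alpha,\varepsilon)$-concentrated at every $z^{(i)}$. Any $g\in\Delta_d$ has a coordinate $g_i\ge1/d$. Since $f$ is nonincreasing on $(0,1]$,

$$D_f(z^{(i)},g)\ge g_if(\omega/g_i)\ge\tfrac1d f(\omega/\xi).$$

Letting $\omega\to0$ gives $\beta\ge1/(d\xi)$. As $\xi$ is arbitrarily small, no finite $\beta$ works.

If instead $\alpha>1-1/d$, we use the classical centerpoint argument. Any $d$ of the $\alpha$-majorities have a common index. By Helly's theorem in dimension $d-1$, some $g$ lies in $\operatorname{conv}\{y_t:t\in G\}$ for every $\alpha$-majority $G$. Convexity of $D_f(z,\cdot)$ then gives $\beta=1$.

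**Case II: $f(0)<\infty$.** Suppose one finite $\beta$ works at level $\alpha$ in all dimensions. We show that $f$ is doubling.

Choose an integer $k\ge3$ with $1-1/k\ge\alpha$. For an integer $q\ge1$, split $d=kq$ outcomes into $k$ equal blocks. Take $k$ equally weighted members, where $y_t$ is uniform outside block $t$.

For any $p\in\Delta_d$ we have $D_f(e_j,p)=L(1/p_j)+f(0)(1-p_j)$. So the ensemble is concentrated at every $e_j$ with tolerance $L((k-1)q)+f(0)$. Some coordinate of the aggregate is at most $1/(kq)$. Therefore

$$L(kq)\le\beta\big(L((k-1)q)+f(0)\big)\le\beta'L((k-1)q),\qquad\beta'=\beta\Big(1+\frac{f(0)}{L(2)}\Big).$$

For large $u$, the integer $q=\lfloor u/(k-1)\rfloor$ satisfies $kq\ge(1+1/k)u$. Thus $L((1+1/k)u)\le\beta'L(u)$. Iterating $k$ times gives $L(2u)\le(\beta')^kL(u)$, so $f$ is doubling. ∎

Together with Proposition 8(2), this also settles the case of a known tolerance. Tame divergences then have a dimension-free factor at every level, and the others have one at no level below one. The impossibility examples use tolerances that are not small, as Definition 3 allows.

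### 6.3 The Exact Constant for KL Divergence

We work in a more general setting. Let $\mathcal Y$ be a convex subset of a finite-dimensional real vector space. Let $D:\mathcal Y\times\mathcal Y\to[0,\infty]$ be jointly convex, and lower semicontinuous in its second argument. Assume that, for every finitely supported random $Z\in\mathcal Y$ and every $y\in\mathcal Y$,

$$\mathbb E\,D(Z,y)=\mathbb E\,D(Z,\mathbb EZ)+D(\mathbb EZ,y). \tag{10}$$

This is the usual bias–variance identity for Bregman divergences. KL satisfies all these assumptions. So does the quantum relative entropy $\operatorname{tr}z(\log z-\log y)$ on density matrices, whose joint convexity is due to Lindblad (1974).

**Theorem 12.**

1. Every such $D$ has a $(\frac12,2)$-stable rule whose output is a mixture of the members.
2. If $N\ge8$, then
$$2-\frac1{\log_2\lfloor N/4\rfloor}\le\beta_{\mathrm{KL}}(\alpha,d)\le2 .$$
The same bounds hold for quantum relative entropy in dimension $d$.

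On the $\sqrt{\mathrm{KL}}$ scale of Qian and Ge (2026), the smallest factor that is valid for all $\alpha>\frac12$ and all $d$ is therefore exactly $\sqrt2$. No density-ratio bound is needed.

The proof rests on the following coupling.

**Lemma 13 (Two independent members).** Let $G_1,\dots,G_k\subseteq[T]$ satisfy $\eta(G_i)>\frac12$, and let $\pi\in\Delta_k$. Then there are random variables $(I,S,S')$ such that

- $I$ has law $\pi$;
- $S$ and $S'$ are independent and identically distributed;
- $S,S'\in G_I$ almost surely.

The independence here is unconditional. Drawing two members independently given $I$ would not, in general, achieve it.

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929) in the following form. Let $C_1,\dots,C_k\subseteq\Delta_k$ be closed, and suppose each $p\in\Delta_k$ lies in some $C_i$ with $p_i>0$. Then $\bigcap_iC_i\neq\emptyset$.

**Proof of Lemma 13.** Let $A_t=\{i:t\in G_i\}$. For every $p\in\Delta_k$,

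$$\sum_t\eta_t\,p(A_t)=\sum_ip_i\,\eta(G_i)>\tfrac12 .$$

So $p(A_t)>\frac12$ for some $t$. Hence

$$\mu_p(t)\ \propto\ \big(p(A_t)-\tfrac12\big)_+$$

defines a distribution on $[T]$ that depends continuously on $p$.

If $\mu_p(s)\mu_p(t)>0$, then $A_s$ and $A_t$ both have $p$-mass above $\frac12$, so $p(A_s\cap A_t)>0$. We may therefore define a distribution on triples by

$$\Gamma_p(i,s,t)=\mu_p(s)\mu_p(t)\,\frac{p_i\,\mathbb I\{i\in A_s\cap A_t\}}{p(A_s\cap A_t)},$$

with value $0$ when $\mu_p(s)\mu_p(t)=0$. Each entry is continuous in $p$. This is clear where $\mu_p(s)\mu_p(t)>0$, and elsewhere it follows from $0\le\Gamma_p(i,s,t)\le\mu_p(s)\mu_p(t)$.

For every $p$, a triple $(I,S,S')\sim\Gamma_p$ has the second and third required properties. Let $\Phi(p)\in\Delta_k$ be the law of $I$. It remains to solve $\Phi(p)=\pi$.

The sets $C_i=\{p:\Phi_i(p)\ge\pi_i\}$ are closed. Since $\Phi_i(p)=0$ whenever $p_i=0$,

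$$\sum_{i:\,p_i>0}\Phi_i(p)=1\ge\sum_{i:\,p_i>0}\pi_i .$$

Thus each $p$ lies in some $C_i$ with $p_i>0$. The KKM lemma gives a $p$ with $\Phi(p)\ge\pi$ in every coordinate. Both sides sum to one, so $\Phi(p)=\pi$. ∎

**Proof of Theorem 12.** Let $P=\operatorname{conv}\{y_1,\dots,y_T\}$. Each requirement $D(z,g)\le2\varepsilon$ defines a closed subset of the compact set $P$. So it suffices to satisfy finitely many of them.

Fix $(z^{(i)},\varepsilon_i)$ for $i\in[k]$ such that each set $G_i=\{t:D(z^{(i)},y_t)\le\varepsilon_i\}$ has weight above $\frac12$.

**Step 1: a bound on average.** Fix $\pi\in\Delta_k$ and take $(I,S,S')$ from Lemma 13. Put

$$Z=z^{(I)},\qquad\bar Z=\mathbb E[Z\mid S],\qquad g=\mathbb E\,y_{S'}\in P.$$

Applying (10) conditionally on $S$ gives

$$\mathbb E[D(Z,g)\mid S]=\mathbb E[D(Z,\bar Z)\mid S]+D(\bar Z,g).$$

By (10) with $y=y_S$, the first term on the right is at most $\mathbb E[D(Z,y_S)\mid S]$. By independence, $g=\mathbb E[y_{S'}\mid S]$. Joint convexity then bounds the second term by $\mathbb E[D(Z,y_{S'})\mid S]$. Since $S,S'\in G_I$, taking expectations yields

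$$\sum_i\pi_iD(z^{(i)},g)\le\mathbb E\,D(Z,y_S)+\mathbb E\,D(Z,y_{S'})\le2\sum_i\pi_i\varepsilon_i. \tag{11}$$

**Step 2: one mixture for all targets.** Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$ and define

$$U=\{r\in\mathbb R^k:\text{some }g\in P\text{ has }D(z^{(i)},g)\le r_i\text{ for all }i\}.$$

This set is closed, convex, upward closed, and contained in $\mathbb R_+^k$. By (11), for every strictly positive $\pi$ there is an $r\in U$ with $\langle\pi,r\rangle\le2\langle\pi,\boldsymbol\varepsilon\rangle$. In particular, $U$ is nonempty.

Suppose $2\boldsymbol\varepsilon\notin U$. Strict separation gives a vector $\pi$ with

$$\inf_{r\in U}\langle\pi,r\rangle>2\langle\pi,\boldsymbol\varepsilon\rangle.$$

We have $\pi\ge0$ because $U$ is upward closed. Since $U\subseteq\mathbb R_+^k$, the strict inequality survives adding a small positive constant to every coordinate of $\pi$. After normalizing $\pi$, this contradicts the preceding paragraph. So $2\boldsymbol\varepsilon\in U$, which proves part 1 and the upper bound in part 2.

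**Step 3: the lower bound.** Let $m=\lfloor N/4\rfloor$. Use the apex weights (8) with

$$y_0=\frac1m\sum_{j=1}^me_j,\qquad y_i=\Big(1-\frac1m\Big)e_0+\frac1me_i\quad(i\in[m]).$$

Recall that $\mathrm{KL}(e_j,p)=\log(1/p_j)$. The ensemble is concentrated at $e_0$ with tolerance $\log\frac m{m-1}$, and at each $e_i$, $i\in[m]$, with tolerance $\log m$. An $(\alpha,\beta)$-stable aggregate with $1\le\beta\le2$ must therefore satisfy

$$g_0\ge(1-1/m)^\beta\ge1-\beta/m,\qquad g_i\ge m^{-\beta}\quad(i\in[m]).$$

These masses sum to at most one, so $m^{2-\beta}\le\beta\le2$. That is, $\beta\ge2-1/\log_2m$.

In the quantum case, use the corresponding diagonal states. Jensen's inequality gives $-(\log g)_{jj}\ge\log(1/g_{jj})$, so the same argument applies to the diagonal of $g$. ∎

## 7 Conclusion

The cost of a small edge under an $f$-divergence is determined, up to constants, by the behavior of $f$ at zero and at infinity. For tame generators it is $\kappa_f(\min\{d,1/\zeta\})$, and a smoothed Hellinger medoid attains it. For all other generators, no level below one gives a dimension-free guarantee. For KL, a bare majority costs exactly a factor of two.

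Our proof of the factor two does not give a polynomial-time rule, while the explicit rule of Section 4 has a larger proven constant. Whether the factor two can be attained efficiently remains open.

## Appendix A. Technical Lemma

**Lemma 14 (Comparison with Hellinger distance).** Let $f$ be tame. There is a constant $c_1=c_1(f)$ such that

$$(\sqrt a-\sqrt b)^2\le c_1\phi(a,b)\qquad\text{for all }a,b\ge0.$$

For each $M\ge1$ there is a constant $c_2=c_2(f,M)$ such that, for all $a\ge0$ and $b>0$,

$$\phi(a,b)\le\begin{cases}c_2\,(\sqrt a-\sqrt b)^2,&a\le2Mb,\\ c_2\,\phi(a,Mb),&a>2Mb.\end{cases}$$

**Proof of Lemma 14.** The ratio $f(u)/(\sqrt u-1)^2$ is continuous and positive on $[0,1)\cup(1,\infty)$. It is bounded above and away from zero near $1$, and it tends to $L(\infty)\in(0,\infty]$ at infinity. Hence it is bounded away from zero everywhere and bounded above on $[0,2M]$. Taking $u=a/b$ gives the first two inequalities, with $b=0$ covered by the limit at infinity.

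Since $f$ is doubling, continuous and positive on $[2,\infty)$, there is an $A_0\ge1$ with $f(2u)\le A_0f(u)$ for all $u\ge2$. If $u=a/(Mb)>2$, then

$$\phi(a,b)=b\,f(Mu)\le A_0^{\lceil\log_2M\rceil}\,b\,f(u)\le A_0^{\lceil\log_2M\rceil}\,\phi(a,Mb).\qquad∎$$
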